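# LEARNABILITY OVER FINITE SIGNATURES

Claude

*Autonomous unpublished manuscript*

## Abstract

Frandsen proved that finite sets of unit clauses are learnable from random examples and an inclusion oracle. His language has infinitely many function symbols. The later polynomial time algorithms for a growing number $d$ of clauses still need more symbols than clauses. We remove this requirement. Over any signature with $q\ge 2$ function symbols, $d$ unit clauses are learnable in time $g(d/q)$ times a fixed polynomial. The time is polynomial for $d$ up to a constant multiple of $q\log q/\log\log q$. Variables may be repeated and terms nested arbitrarily, and the algorithm outputs only clauses that are true of the concept. If local pseudorandom generators exist, the polynomial range cannot be extended to $d\le q^{1+\varepsilon}$ for any $\varepsilon>0$.

## 1. Introduction

We first trace the results on which this paper builds. Table 1 summarises them.

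Frandsen [11] carried Valiant's model of learning [19] over to predicate logic. He showed that a concept axiomatised by $d$ unit clauses can be learned by forming least general generalisations [17, 18] of examples and asking an oracle whether they lie inside the concept. Such concepts are also called unions of tree patterns. Arimura, Ishizaka and Shinohara [4] later learned them exactly from equivalence and membership queries; see also [2].

These results rest on *compactness*: an atom whose ground instances all belong to the concept is an instance of a single clause. Compactness holds when the number $q$ of function symbols exceeds $d$ [5]. It fails at $d=q$, since $p(X)$ is covered by one clause for each possible head symbol of $X$. Repeated variables cause further failures. Over the constants $0,1$, the clauses $p(0,Y)$, $p(X,0)$, $p(X,X)$ cover $p(X,Y)$. A generalisation approved by the oracle may therefore mix several clauses and obstruct later progress.

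For arbitrary signatures, Goldman and Kwek [12] learn a constant number of clauses without an oracle, in polynomial time of a degree that grows with $d$. For the propositional special case, $d$-term DNF, Blum and Rudich [6] used queries to obtain time $2^{O(d)}$ times a fixed polynomial. Alman, Nadimpalli, Patel and Servedio [1] reduced the factor to $2^{\tilde O(\sqrt d)}$. Both algorithms change one coordinate of an example at a time. This does not work for repeated variables, where an unknown set of positions must be changed together.

Our main result, Theorem 3, extends Frandsen's theorem to every finite signature, using the same kind of oracle question as his algorithm. Apart from a fixed polynomial, the time depends only on the ratio $d/q$, and it stays polynomial when $d$ is superlinear in $q$. Theorem 4 shows, under a cryptographic assumption, that the polynomial range is optimal up to a factor $q^{o(1)}$.

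**TABLE 1.** Time is given up to a fixed polynomial, and $n$ is the size of the examples.

| | Range | Learning tools | Time |
|---|---|---|---|
| Frandsen [11] | $q=\infty$ | examples, inclusion | $1$ |
| Arimura et al. [4] | needs $d<q$ | equivalence, inclusion or membership | $1$ |
| Goldman and Kwek [12] | constant $d$ | on-line examples | $n^{O(d)}$ |
| Alman et al. [1] | DNF only | equivalence, membership | $2^{\tilde O(\sqrt d)}$ |
| This paper | $d\le c\,q\log q/\log\log q$ | examples, inclusion | $1$ |
| This paper | all $d$, all $q\ge2$ | examples, inclusion | $g(d/q)$ |

## 2. Learnability of abstract concepts

We begin with the part of the argument that does not depend on logic.

There is a set of *descriptions*, which includes the *objects*. It is partially ordered by generality: $V\le W$ means that $V$ is an instance of $W$. Any two descriptions have a join $V\vee W$. The order and the join are computable in polynomial time. The extension $\operatorname{ext}(V)$ is the set of objects below $V$. A description above an object of size $n$ can be written with $O(n\log n)$ bits.

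The unknown concept $F$ is the union of the extensions of at most $d$ descriptions. A description $V$ is *sound* if $\operatorname{ext}(V)\subseteq F$. The routine *oracle* decides whether a single description is sound. The routine *example* draws an object of size at most $n$ from an unknown distribution $D$. An algorithm *learns* if, given $d,n,h$, it outputs with probability at least $1-1/h$ a hypothesis whose error under $D$ is at most $1/h$.

For a context bounded by a polynomial $p$ in the sense of [11], take $n=p(2h)$ and replace $h$ by $2h$. If $d$ is unknown, try successive values and test each hypothesis on fresh examples.

A *$K$-selector* takes a nonempty finite set $S\subseteq F$. With probability at least $1/2$ it returns a sound description covering at least $|S|/K$ members of $S$. Success can be checked, so a failed call can be repeated.

**Algorithm 1:**

```
begin
   draw N examples;  S := those that belong to F
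   while S is not empty do
      call the selector on S until it succeeds, with result V
      add V to the hypothesis;  S := S \ ext(V)
end
```

**Theorem 1:** Given a $K$-selector, Algorithm 1 learns with $N$, the number of calls and the remaining time all polynomial in $K,n,h$.

**Proof:** This is Occam's razor [7]. The hypothesis agrees with the sample and consists of at most $K\ln N+1$ descriptions. The probability that some hypothesis of this form agrees with the sample and has error above $1/h$ is at most $2^{O(Kn\log n\log N)}e^{-N/h}$. This is below $1/(2h)$ for a polynomial $N$. Allowing $O(\log Nh)$ attempts in each round adds failure probability at most $1/(2h)$. q.e.d.

We next give a general way to obtain a selector. A *hull rule* assigns to every finite chain $V_0\le\dots\le V_i$ of sound descriptions a sound description $H_i\ge V_i$. It has *length $L$* if every chain with $V_{i+1}\not\le H_i$ for all $i$ has at most $L$ steps. The rule may depend on $F$, and the learner need not be able to compute it.

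Let $L\ge d$ and $\beta_k=4^{-k}/d$. Choose an integer $t=O(L^2)$ with $2^{t-1}\ge(2t/\beta_L)^L$. Let $\Phi(V)$ be the probability that $V\vee y_1\vee\dots\vee y_t$ is sound, where the $y_i$ are independent and uniform in $S$.

By sampling we obtain a test, $\mathrm{test}_k(V)$, which accepts if $\Phi(V)\ge(\beta_k/2)^t$ and rejects if $\Phi(V)<\beta_{k+1}^t$. With $2^{O(L^3)}\log(2|S|)$ oracle calls, its error probability is at most $1/(2|S|)$. It never accepts an unsound $V$.

**Algorithm 2:**

```
begin
   V := a random member of S
   for k := 0 to L do
      choose j uniformly from {0,...,t-1}
      join j random members of S to V;  fail if V is unsound
      for y in S do
         if test_k(V ∨ y) then V := V ∨ y
      if V covers at least β_k|S|/2 members of S then return V
end
```

**Theorem 2:** If a hull rule of length $L$ exists, then $2^{O(L^4)}$ repetitions of Algorithm 2 form a $(2d\,4^L)$-selector.

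**Proof:** We accompany the growing description $V$ by a current hull $H$. Whenever $V\le H$ ceases to hold, we append $V$ to the chain and apply the rule. While $V$ is sound, the hull changes at most $L$ times. The *weight* of a hull is the fraction of $S$ that it covers.

One of the $d$ descriptions defining $F$ covers a fraction $1/d$ of $S$. So with probability at least $1/d$, the initial $V$ has $\Phi(V)\ge\beta_0^t$.

Suppose round $k$ starts with $\Phi(V)\ge\beta^t$, where $\beta=\beta_k$. Imagine joining $t$ random examples one at a time. If the result is sound, at most $L$ of them fall outside the hull that is current when they are drawn. Hence the probability that the result is sound and all these hulls have weight below $\beta/2$ is at most
$$\binom tL(\beta/2)^{t-L}\le\beta^t/2 .$$
So with probability at least $\beta^t/(2t)$, the $j$ random joins give a sound $V$ whose hull $H$ has weight at least $\beta/2$. With conditional probability at least $1/2$, all tests of the round are correct. There are then two cases.

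(1) Every accepted $y$ lies below $H$. Then $V\le H$ throughout. Every $y\le H$ has $\Phi(V\vee y)\ge(\beta/2)^t$ and is accepted, so the algorithm returns.

(2) Some accepted $y$ does not lie below $H$. Then the hull changes. The final $V$ has passed the test, so the next round starts with $\Phi(V)\ge\beta_{k+1}^t$.

Case (2) cannot occur $L+1$ times. The algorithm therefore returns with probability at least $d^{-1}\prod_{k\le L}\beta_k^t/(4t)=2^{-O(L^4)}$. q.e.d.

## 3. Learnability within predicate logic

**Context:** The signature $\Sigma$ is known to the learner. It has $q\ge2$ function symbols, at least one of which is a constant. Predicate symbols are unrestricted. The objects are the ground atoms. We let $n$ also bound the arities in $\Sigma$.

**Concept:** The descriptions are the atoms, up to renaming of variables. The join is the least general generalisation. Atoms with different predicates have a formal join, which counts as unsound. The concept is defined by at most $d$ atoms, called the *clauses*.

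**Theorem 3:** These concepts are learnable in time $g\cdot(dqnh)^{O(1)}$, with a set of sound unit clauses as hypothesis, where

a) $g=2^{d^{O(1)}}$ for all $d$ and $q$;

b) $g=1$ if $q\ge q_0$ and $d\le \dfrac{q\log q}{2000\log\log q}$.

All constants, including $q_0$, are absolute. Consequently $g$ can always be taken to depend on $\lceil d/q\rceil$ alone.

The last sentence follows from a) and b). If $d\le mq$ with $m\ge2$, and b) does not apply, then $\log q=O(m\log m)$. Part a) then gives $g=2^{2^{O(m\log m)}}$.

We need some notation. Positions are paths from the root, and $V|_p$ is the subterm of $V$ at $p$. For $a\in\Sigma$, the *elementary substitution* $[X:=a]$ replaces $X$ by $a(Z_1,\dots,Z_k)$, where the $Z_i$ are distinct new variables. A product of elementary substitutions is *linear*. A *node* of a substitution $\theta$ is an occurrence of a function symbol, at a position $\pi$ say, in some term $X\theta$. The node supplies the symbol of $V\theta$ at $p\pi$ for every position $p$ of $X$ in $V$.

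We use three elementary facts.

**(F1)** [17, 18] The join of several atoms copies their common symbols from the root downwards. Where they first fail to have a common function symbol, it has a variable named by the tuple of their subterms. A strictly increasing chain of atoms starting at $V$ has at most as many steps as the number of symbol occurrences in $V$ minus the number of distinct variables.

**(F2)** If we substitute for $X$ in $V$ two terms with different head symbols, the join of the results is $V$. By induction on the number of variables, $\operatorname{ext}(V)\subseteq\operatorname{ext}(T)$ implies $V\le T$. Also, if $V\not\le T$, then $V[X:=a]\le T$ for at most one $a$.

**(F3)** $V\le T$ holds exactly when $V$ has the symbol of $T$ at every nonvariable position of $T$, and has equal subterms wherever $T$ repeats a variable. If $[X:=a]$ makes two different terms equal, then $a$ is a constant, and at some position one term has $X$ and the other has $a$. Hence, if $V\not\le T$ and $V[X:=a]\le T$, some position $p$ of $X$ is a *witness* of one of two kinds:

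i) $T$ has $a$ at $p$;

ii) $V$ has all the nonvariable symbols of $T$, the atom $T$ has the same variable at positions $u$ and $v$, $p=u\pi$, and $V$ has the constant $a$ at $v\pi$.

### 3.1 Arbitrary signatures

A family of atoms *covers* $P$ if their extensions together contain $\operatorname{ext}(P)$. A cover is *irredundant* if no proper subfamily is a cover.

**Lemma 1:** If $T$ belongs to an irredundant cover of $P$ by at most $d$ atoms, then $P\theta\le T$ for a linear $\theta$ with at most $2d$ nodes.

**Proof:** Among the ground instances of $P$ that lie below no other member of the cover, choose $z=P\gamma$ with the fewest symbols. For each other member $T'$ we declare one or two positions of $z$ *special*. If $z$ clashes with a symbol of $T'$, take a highest such position. Otherwise $T'$ repeats a variable at positions $u,v$ with $z|_u\ne z|_v$. Take $u\pi$ and $v\pi$, where $\pi$ is a shortest path at which these subterms have different symbols.

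Call a node of $\gamma$ special if it supplies a special position. There are at most $2d$ special nodes.

Every node with a nonconstant symbol is special. Otherwise, replace its subterm in $\gamma$ by a constant, and consider any $T'$. If nothing above its special positions changes, the violation of $T'$ remains. A change above a clash, or strictly above $u$ or $v$, creates a clash with $T'$. In the remaining case, take the shortest proper prefix $\rho$ of $\pi$ with a change at $u\rho$ or $v\rho$. Only one of them changes, because $z|_{u\rho}\ne z|_{v\rho}$, so their symbols now differ. Thus the new, smaller instance lies below no $T'$, a contradiction.

Let $\theta$ keep the special nodes and replace the other nodes, all constants, by distinct new variables. Every ground instance of $P\theta$ agrees with $z$ at the special positions, so it lies below no $T'$. It therefore lies below $T$, and (F2) gives $P\theta\le T$. q.e.d.

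**Lemma 2:** There is a hull rule of length $O(d^6)$.

**Proof:** Let $p$ be a position of a variable $Y$ in $V$. A clause $T$ *ties* $p$ if it has a function symbol at $p$. When $\Sigma$ consists of constants only, $T$ also ties $p$ if it has the same variable at $p$ and at a position where $V$ does not have $Y$. We first record two properties.

(A) *If $T$ ties $p$ in $V$, $V\le V'$, and $V'\theta\le T$ with $\theta$ linear, then a node of $\theta$ supplies position $p$.*

This is clear if $T$ has a function symbol at $p$. In the other case, $V'$ has a variable at $p$ and something different at the second position. A linear substitution can make them equal only by putting a constant at $p$.

(B) *Suppose $\mathcal C$ covers $V$, and the set $\mathcal X$ contains every variable of $V$ with a position tied by a member of $\mathcal C$. Then for each ground assignment $\alpha$ to $\mathcal X$, the atom $V\alpha$ lies below a member of $\mathcal C$.*

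If all symbols are constants, the members of $\mathcal C$ put no condition on the remaining variables, and (B) follows. Otherwise we use the familiar device of terms of widely different heights (compare [16]). Let $k$ exceed the height of $V\alpha$, and give its variables ground values of heights $k,2k,3k,\dots$. Distinct subterms of $V\alpha$ remain distinct. The resulting instance lies below some $T\in\mathcal C$, and $T$ has no function symbol at a variable position of $V\alpha$. So $V\alpha\le T$ by (F3).

*The rule.* Along a chain $V_0\le V_1\le\cdots$ we maintain a growing set $J$ of positions, initially empty. At time $i$, choose an irredundant cover of $V_i$ by clauses. While some variable of $V_i$ has no position in $J$ but has a position tied by a member $T$ of this cover, add that position to $J$ and charge it to $T$.

Let $\mathcal X$ be the set of variables of $V_i$ that now have a position in $J$. For an atom $V$ and a clause $T$, let $A_T(V)$ be the set of ground assignments $\alpha$ to $\mathcal X$ with $V\alpha\le T$. Regard assignments as atoms with a dummy predicate. By (F1), a nonempty $A_T(V)$ is the extension of one atom, namely the join of its members. By (B), the sets $A_T(V_i)$ contain all assignments. Choose a minimal set $\mathcal D_i$ of clauses for which this is still true.

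For the moment treat $\mathcal X$ as a set of constants. Let $\mathcal G$ consist of the generalisations $V'$ of $V_i$ with $A_T(V')=A_T(V_i)$ for all $T\in\mathcal D_i$. Each of them is sound when $\mathcal X$ is again read as variables.

We claim that $\mathcal G$ is closed under joins. It suffices to show
$$(V'\vee V'')\alpha=V'\alpha\vee V''\alpha .$$
Two generalisations of one term can first differ only where one of them has an ordinary variable. So each pair of subterms naming a variable of $V'\vee V''$ contains an ordinary variable, and it still names a variable after $\alpha$ is applied. Suppose two such pairs, say $(Y,e)$ and $(Y,e')$, become equal. Then $e$ and $e'$ generalise the same subterm of $V_i$. A first difference between them would involve an ordinary variable and would survive $\alpha$. Hence $e=e'$, which proves the claim.

Let $H_i$ be the greatest member of $\mathcal G$.

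*The length.* Fix a clause $T$, and let $k$ be the last time at which it is charged. Lemma 1 gives $V_k\theta\le T$, where $\theta$ has at most $2d$ nodes. By (A), each position charged to $T$ is supplied by a node. Suppose one node supplies both $p$ and a later position $p'$, added at time $i$. Since $V_i\le V_k$, the variable of $V_i$ at $p'$ also occurs at $p$, contrary to the choice of $p'$. Thus $T$ is charged at most $2d$ times, and $|J|\le2d^2$.

A *phase* is a maximal interval of time during which three things are fixed: the set $J$, the positions of $J$ that carry variables, and the pairs of these that carry the same variable. Along the chain, a position that stops carrying a variable never carries one again, and separated positions are never reunited. So there are $O(|J|^2+1)=O(d^4)$ phases.

Within a phase we give the variables of $\mathcal X$ fixed names. Then $V_{i+1}$ generalises $V_i$ even when $\mathcal X$ is treated as constants, and each set $A_T(V_i)$ decreases with $i$. If $V_{i+1}\not\le H_i$, then $V_{i+1}\notin\mathcal G$, so $A_T$ decreases strictly for some $T\in\mathcal D_i$.

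Consider the last time $i$ in the phase at which this happens for a given $T$. Apply Lemma 1 to the irredundant cover of all assignments given by $\mathcal D_i$. The atom describing $A_T(V_i)$ lies above an atom with at most $2d$ function symbols and no repeated variable. By (F1), only $O(d)$ strict decreases of $A_T$ came earlier in the phase. A phase therefore has $O(d^2)$ steps. q.e.d.

**Proof of Theorem 3 a):** Combine Lemma 2 with Theorems 1 and 2. q.e.d.

### 3.2 Large signatures

Assume the hypothesis of b). Put $m=\lceil d/q\rceil$ and raise the bound $d$ to $mq$. Define
$$\eta=q^{-0.01},\qquad \tau=q^{0.8},\qquad \kappa=(17m+1)^{17m}.$$
Then $m=O(\log q)$ and $\kappa\le q^{0.0085+o(1)}$. All estimates below are for sufficiently large $q$. In particular, $140m\kappa\eta\le1$.

We show that compactness can fail only through a variable for which almost all head symbols are covered separately. The algorithm will detect and exclude such variables when they obstruct a join. The underlying count, that few clauses can block only few places, goes back to [6].

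Call a variable $X$ *full* in $V$ if $V[X:=a]$ lies below a clause for all but at most $4d^{2/3}$ symbols $a$. Note that $4d^{2/3}\le q^{0.7}$.

**Lemma 3:** A sound atom $V$ that lies below no clause has a full variable.

**Proof:** Suppose it has none. Call $a$ *open* for $X$ if $V[X:=a]$ lies below no clause. We construct a ground instance of $V$ outside $F$, giving every variable an open head symbol.

For a clause $T$ that unifies with $V$, let $\gamma$ be the most general unifier, restricted to the variables of $V$. It is not a renaming. We avoid $T$ as follows.

1. If $X\gamma$ and $Y\gamma$ have heads $a$ and $b$ for some $X\ne Y$, we demand that $X,Y$ do not both receive these heads.
2. Otherwise, if $X\gamma=Y\gamma$ for some $X\ne Y$, we demand different heads for $X$ and $Y$.
3. Otherwise exactly one image $X\gamma=a(e_1,\dots,e_k)$ is not a variable. If $V\gamma$ is a renaming of $V[X:=a]$, then $a$ is not open and no demand is needed. If not, some $e_i$ has a head $b$, or equals another $e_j$, or equals $Y\gamma$ for some $Y\ne X$. If $X$ receives head $a$, we demand that the head of its $i$-th argument differ from $b$, from the head of its $j$-th argument, or from the head of $Y$, respectively.

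Let $\Delta=\lceil d^{1/3}\rceil<q$. For each $X$, discard the symbols $a$ such that more than $\Delta$ demands of kinds 1 and 3 mention the pair $(X,a)$. This discards at most $d^{2/3}$ symbols.

Order the variables by decreasing number of demands of kinds 1 and 2, and choose their heads in that order. The $i$-th variable occurs in at most $2d/i$ such demands. Each earlier variable excludes at most $\Delta+1$ heads for it. So the number of excluded heads is at most
$$\min\{2d/i,\ i(\Delta+1)\}\le\sqrt{2d(\Delta+1)}\le3d^{2/3},$$
and an open, undiscarded head remains.

Each variable is now subject to at most $\Delta<q$ demands of kind 3. We meet them by choosing the heads of its arguments one at a time, and we complete the terms with constants. The result contradicts soundness. q.e.d.

A *mark* is a pair (position, symbol). A symbol $a$ is *marked in* a set of positions, or in a variable, if there is a mark $(p,a)$ at one of its positions. Marks are used only in the analysis.

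**Lemma 4:** For every object $x$ there is a set of at most $d$ marks with the following property. Let $U\ge x$, let $C$ be a variable of $U$, and let $A\subseteq\Sigma$. Suppose that either

- (α) $U$ lies below no clause, but $U[C:=a]$ lies below a clause for every $a\in A$; or
- (β) $U$ is unsound, but $U[C:=a]$ is sound for every $a\in A$.

Then all but at most $q^{0.7}$ symbols of $A$ are marked in $C$.

**Proof:** A *fan* consists of an atom $W=U\theta$, a variable $C$ of $U$, and clauses $T_a$ indexed by some of the symbols. We require that $U\ge x$, that $\theta$ be linear with at most $4m$ nodes and leave $C$ fixed, and that
$$W\not\le T_a,\qquad W[C:=a]\le T_a .$$
The clauses of a fan are distinct by (F2). For each of them fix a witness $p_a$ as in (F3).

*Step 1: In both cases there is a fan with variable $C$ whose symbols include all but $2m$ members of $A$.*

In case (α), take $\theta$ empty. In case (β), choose $z\in\operatorname{ext}(U)\setminus F$ and start with $W=U$. Suppose that for some $a\in A$ the atom $W[C:=a]$ lies below no clause and has a full variable $Y$ that belongs to $W$. Then replace $W$ by $W[Y:=b_0]$, where $b_0$ is the head of the value of $Y$ in $z$. Repeat this as long as possible.

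In each round, at least $q/2$ symbols $b$ have distinct clauses above $W[C:=a][Y:=b]$. For $b\ne a$, a witness shows that every common instance of $W$ and that clause has head $b$ at $Y$. So at least $q/2-2\ge q/4$ clauses cease to unify with $W$. There are thus at most $4m$ rounds. Throughout, $z\le W$, so $W$ lies below no clause.

At the end, suppose $a\in A$ and $W[C:=a]$ lies below no clause. By Lemma 3, one of the new arguments of $a$ is full. This gives at least $q/2$ clauses, each above an atom obtained from $W$ by substituting for $C$ a term with head $a$. By (F2), different symbols $a$ give disjoint sets of clauses. So there are at most $2m$ such symbols.

*Step 2: For two fans $(W,C,T_a)$ and $(W',C',T'_{a'})$, all but $O(m^2)$ of the shared clauses $T_a=T'_{a'}$ satisfy $a=a'$ and have $p_a$ among the positions of $C'$.*

Obtain $w_a$ from $W[C:=a]$ as follows. If this atom agrees with $x$ strictly above an occurrence of a variable, substitute for that variable the subterm of $x$ found there. Neither the condition nor the subterm depends on the occurrence, since $U\ge x$ and the substitution is linear. Define $w'_{a'}$ likewise.

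In any of these atoms, a position is *changed* if the atom agrees with $x$ strictly above it but not at it. Changed positions are supplied by nodes of the substitutions. So the subterms of $x$ at changed positions lie in a set $\Lambda$ of at most $8m+2$ terms, independent of $a$ and $a'$, which includes the values of $C$ and $C'$ in $x$.

Let $\Gamma$ consist of the heads of the terms in $\Lambda$ and the symbols used by $\theta$ and $\theta'$. Discard the $O(m)$ shared clauses with $a\in\Gamma$ or $a'\in\Gamma$. The following holds for $w_a$, and correspondingly for $w'_{a'}$.

(∗) If $w_a$ has a function symbol outside $\Gamma$ at a position where $x$ does not have that symbol, then the symbol is $a$ and the position belongs to $C$.

The symbol of $x$ at $p_a$ lies in $\Gamma$. So by (∗) it suffices to show that $w'_{a'}$ has $a$ at $p_a$. For a witness of kind i), this follows from $w'_{a'}\le T_a$.

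Consider a witness $p_a=u\pi$ of kind ii). Since $a\notin\Gamma$, the occurrence of $a$ at $v\pi$ comes from $U$. So does every symbol strictly above $u\pi$ or $v\pi$. Hence $x$ has $a$ at $v\pi$, and it has equal symbols at $u\rho$ and $v\rho$ for every proper prefix $\rho$ of $\pi$. Call such a prefix *critical* if both $x|_{u\rho}$ and $x|_{v\rho}$ lie in $\Lambda$.

Suppose there is no critical prefix. The atom $w'_{a'}\le T_a$ agrees with $x$ strictly above $u$ and $v$, and has equal subterms at $u$ and $v$. Walk down $\pi$ from both positions. A first change at a proper prefix would have to occur on both sides, and the prefix would then be critical. Position $v\pi$ is not changed either, because $a\notin\Gamma$. So $w'_{a'}$ has $a$ at $v\pi$, and therefore at $u\pi$, as required.

If there is a critical prefix, take the longest one, $\rho$, and label $a$ by the pair $(x|_{u\rho},x|_{v\rho})\in\Lambda^2$. Suppose $a$ and $b$ have the same label. At the two positions defining the label of $b$, the atom $w_b$ has equal subterms, and it agrees with $x$ at and above them. From these positions, walk down the part of $a$'s path that follows $\rho$. No further critical pair is met. As before, $w_b$ has $a$ at a position where $x$ has a symbol of $\Gamma$, so $a=b$ by (∗). Thus at most $|\Lambda|^2$ clauses have a critical prefix.

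*Step 3: The marks.*

Choose a maximal sequence of fans in which each fan has at least $\sqrt d$ clauses that occur in no earlier one. It has at most $\sqrt d$ members. For each clause occurring in the sequence, take the mark $(p_a,a)$ from the first fan containing it.

Any fan has fewer than $\sqrt d$ clauses outside the sequence. By Step 2, all but $O(m^2\sqrt d)$ of its symbols are marked in its variable. With Step 1, the number of exceptions is $O(m^2\sqrt d)\le q^{0.7}$. q.e.d.

The next lemma says when elementary substitutions commute with a join.

**Lemma 5:** Let $X_i$ be a variable of $V_i$, and let $V_i[X_i:=a_i]\le T$ for $i=1,\dots,k$. Suppose there are instances $x_i\le V_i$, possibly over a larger signature, such that for each $a\in\{a_1,\dots,a_k\}$:

- $a$ occurs at the same positions in all the $x_i$;
- none of these is a position of any $X_i$;
- if $a$ is a constant, the $x_i$ agree along the paths to these positions.

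Let $U=\bigvee V_i$. Then either $U\le T$, or $C=(X_1,\dots,X_k)$ is a variable of $U$ and $U[C:=a_1]\le T$.

**Proof:** We compare $U$ with $Q=\bigvee V_i[X_i:=a_i]\le T$.

Suppose a tuple naming a variable of $U$ at position $p$ acquires a common head under the substitutions. Some component is $X_i$, and the head is $a_i$. No $x_j$ has $a_i$ at $p$. So the tuple is $C$, and all the $a_j$ are equal.

Next suppose that distinct tuples $e,e'$ at positions $p,p'$ become equal. By (F3), we may assume that at some path $\pi$ the term $e_i$ has $X_i$ and $e'_i$ has the constant $a_i$. Then every $x_j$ has $a_i$ at $p'\pi$, and none has it at $p\pi$. The $x_j$ agree at $p'$, so some $e'_j$ is a variable. We cannot have $e_j=e'_j$, because $x_j|_p\ne x_j|_{p'}$. Hence $e'_j=X_j$ and $e_j$ is the constant $a_j$. Now $x_i$ has this constant at $p$. So $\pi$ is empty and $p$ is a position of $X_i$, contrary to the hypothesis.

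By (F1), $Q$ is therefore $U$ or $U[C:=a_1]$. q.e.d.

We now describe the selector. At least half of the symbols are of one kind, constant or nonconstant. From these, form $8m$ disjoint *groups* of size $r=\lfloor q/16m\rfloor$. We run Algorithm 3 once for each group $\Sigma_0$ and keep the best result. It uses the following notions for $x\in S$.

- A *block* of $x$ is the set of positions of a variable in some atom $x\vee y\vee z$ with $y,z\in S$. We write $w[B]$ for the atom $w$ with one new variable at all positions of $B$.
- Choose $x_1=x$ and $x_2,x_3\in S$ with the same predicate, blocks $B_i$ of $x_i$, and $b\in\Sigma_0$. Put $Z=\bigvee x_i[B_i]$. In $x$, rename every occurrence of $b$ at or below a variable position of $Z$ to a new symbol $\tilde b$ of the same arity. The result $x^b$ is a *variant* of $x$.
- Each block $B$ of $x$ has a set $\mathrm{Seen}(x,B)\subseteq\Sigma_0$. The block is *banned* if $|\mathrm{Seen}(x,B)|\ge(1-\eta)r$.
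- The algorithm maintains sound atoms $V_x\ge x$. The *probes* of $x$ are the atoms $V_x\vee V_y\vee V_z$ with $y,z\in S$, and the atoms $V_x\vee x'[B]$ with $x'$ a variant and $B$ a block of $x$.

New symbols disappear in any join with $x$, so they never reach the oracle.

**Algorithm 3:**

```
begin
   Seen(x,B) := ∅ for all x and B
   repeat
      for x in S do
         V_x := x
         for each variant w of x, and each w = x[B] with B not banned do
            if oracle(V_x ∨ w) then V_x := V_x ∨ w
      look for x, a block B of x, an unsound probe W of x, and a
         variable C of W with all its positions in B, such that
         A = { a in Σ_0 \ Seen(x,B) : oracle(W[C:=a]) } has |A| ≥ τ
      if found then Seen(x,B) := Seen(x,B) ∪ A
   until nothing is found
   return the sound atom V_x ∨ y (x,y in S) that covers most of S
end
```

**Proof of Theorem 3 b):** There are polynomially many blocks, variants and probes, and every repetition but the last enlarges a set Seen. So Algorithm 3 runs in polynomial time. By Theorem 1, it suffices to show that for some group its result covers at least $|S|/(16\kappa d)$ examples.

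*(1) Choice of the group.* Give each $x\in S$ its marks from Lemma 4. A symbol $b$ is *heavy* for $x$ if at least $q/2$ marks lie at positions where $x$ has $b$. Call $x$ *regular* if $\Sigma_0$ contains no heavy symbol and at most $q/2$ of the marks have their symbol in $\Sigma_0$. Each of these two conditions excludes at most $2m$ groups. We can therefore fix a group for which at least half of $S$ is regular. From now on we consider the final state of that run.

By Lemma 4(β), each set added to $\mathrm{Seen}(x,B)$ contains at most $q^{0.7}\le\eta\tau$ symbols that are not marked in $B$. Hence at least $(1-2\eta)r$ symbols of $\Sigma_0$ are marked in every banned block.

*(2) Atoms that lie below no clause.* Let $x$ be regular, and suppose $V_x$ lies below no clause. By Lemma 3, it has a full variable $X$. By Lemma 4(α), the symbol of $x$ at the positions of $X$ is heavy, so it is outside $\Sigma_0$.

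Now $V_x$ is a join of atoms $x[B]$ and $x\vee x^b$. The latter have variables only where $x$ has a symbol of $\Sigma_0$. By (F1), the positions of $X$ therefore lie in a block $B$ that is not banned and satisfies $x[B]\le V_x$.

For each $a\in\Sigma_0\setminus\mathrm{Seen}(x,B)$, choose one clause above $V_x[X:=a]$ if there is one. Let $\mathcal T_x$ be the set of chosen clauses. They are distinct by (F2), so
$$|\mathcal T_x|\ge\eta r-q^{0.7}\ge q^{0.98}.$$

*(3) Shared clauses make joins sound.* Call $(x_1,x_2,x_3)$ *linked* if $V_{x_1}\vee V_{x_2}\vee V_{x_3}$ is sound. We claim that three examples as in (2) are linked whenever their sets $\mathcal T_{x_i}$ share at least $\tau+3$ clauses.

Write $V_i,X_i,B_i$ for their data, and put $Z=\bigvee x_i[B_i]$. A shared clause $T$ comes with symbols $a_1,a_2,a_3\in\Sigma_0$ such that
$$x_i[B_i:=a_i]\le V_i[X_i:=a_i]\le T .$$
Here the left side denotes $x_i[B_i]$ with $a_i$ substituted for its variable.

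We first show that $x_1^b\le V_1$ for each $b\in\Sigma_0$, where the variant is formed using $Z$. At least $\tau$ shared clauses have $b\notin\{a_1,a_2,a_3\}$. For such a clause, let $Q=\bigvee x_i[B_i:=a_i]\le T$. The only function symbols of $Q$ beyond those of $Z$ are symbols $a_i$, placed at variable positions of $Z$ and having variables as arguments. So the renaming of $b$ in $x_1[B_1:=a_1]$ affects exactly the occurrences at or below the variables of $Q$. It follows that $x_1^b[B_1:=a_1]\le Q\le T$.

Apply Lemma 5 to $V_1$ and $x_1^b[B_1]$, with the symbol $a_1$ for both and the instances $x_1$ and $x_1^b$. Its hypotheses hold: $b\ne a_1$, the symbol of $x_1$ at $B_1$ is outside $\Sigma_0$, and $b$ is a constant whenever $a_1$ is. The probe $W=V_1\vee x_1^b[B_1]$ does not lie below $T$, since $V_1$ does not. So $W[C:=a_1]\le T$, where $C$ is independent of $T$ and has its positions in $B_1$.

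This holds for at least $\tau$ symbols $a_1\notin\mathrm{Seen}(x_1,B_1)$. Since the algorithm has stopped, $W$ is sound. Hence $x_1^b$ was accepted when $V_1$ was built. The same argument applies to $x_2$ and $x_3$.

Let $\tilde x_i$ result from making the renamings for all $b\in\Sigma_0$ together. By (F3), $\tilde x_i\le V_i$. In each $\tilde x_i$, the symbols of $\Sigma_0$ occur exactly where they occur in $Z$. So Lemma 5 applies to the probe $U=V_1\vee V_2\vee V_3$, and gives $U[C:=a_1]\le T$ for every shared clause. Again the algorithm has stopped, so $U$ is sound. This proves the claim.

*(4) A large set with few unlinked triples.* We find a set $G$ of regular examples with a common predicate, such that $|G|\ge|S|/4d$ and at most $\eta|G|^3$ ordered triples in $G$ are unlinked.

If at least $|S|/4$ regular examples have $V_x$ below a clause, take those belonging to the most frequent clause. All their triples are linked.

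Otherwise the examples treated in (2) form a set $S_1$ of size at least $|S|/4$. We use dependent random choice [10]. Let $G_T=\{x\in S_1:T\in\mathcal T_x\}$, and let $u_T$ count the unlinked triples in $G_T$. By convexity and (3),
$$\sum_T\Big(|G_T|^3-\frac{u_T}{\eta}\Big)\ \ge\ |S_1|^3\Big(\frac{q^{2.94}}{d^2}-\frac{\tau+3}{\eta}\Big)\ \ge\ \frac{|S_1|^3}{d^2}.$$
Some summand is at least $(|S_1|/d)^3$, and we take $G=G_T$ for that clause.

*(5) One of the candidates covers many examples.* Choose $x,y,z\in G$ and $a\in\Sigma_0$ independently and uniformly. Let $J$ be the set of positions $p$ such that $(p,a)$ is a mark of $x$. By regularity, the expectation of $|J|$ is at most $q/2r\le8.5m$. So $|J|\le17m$ with probability at least $1/2$.

The *type* of $y$ records which positions of $J$ carry variables in $x\vee y$, and which of these variables coincide. For fixed $x$ and $a$ with $|J|\le17m$, there are at most $\kappa$ types. Hence $y$ and $z$ have the same type with probability at least $1/(2\kappa)$.

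Put $U=x\vee y\vee z$. The blocks of its variables are disjoint, and a banned one holds at least $r/2$ marks with symbols in $\Sigma_0$. So at most $17m$ of them are banned. By (1), each banned block misses $J$ with probability at most $2\eta$. Therefore, with probability at least
$$\frac1{2\kappa}-\eta-34m\eta\ \ge\ \frac1{4\kappa},$$
the types agree, the triple is linked, and every banned block of $U$ meets $J$.

We show that $z\le V_x\vee y$ in this event. Since the triple is linked, $V_x\vee U$ is sound. Each block $B$ of $U$ that misses $J$ is not banned, so $x[B]$ was accepted when $V_x$ was built. Let $U'$ be the join of $x\vee y$ and these atoms $x[B]$. Then $U'\le V_x\vee y$ and $U'\le U$. It remains to prove $U'=U$.

Suppose a block of $U$ contains $p\in J$. Then $p$ carries a variable in $x\vee y$ or in $x\vee z$, and hence in both, since the types agree. By (F1), the entire block consists of variable positions of $x\vee y$. Thus $U'$ has the same variable positions as $U$.

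Now take two different blocks of $U$. If one of them, $B$, misses $J$, then $x[B]$ distinguishes them. If both meet $J$, they are distinguished by $x\vee y$ or by $x\vee z$, and hence by $x\vee y$. So $U'=U\ge z$.

By averaging, there are $x,y$ such that $V_x\vee y$ is sound and covers at least $|G|/(4\kappa)\ge|S|/(16\kappa d)$ examples. q.e.d.

## 4. Limits of learnability

We make the following assumption: there are pseudorandom generators $G:\{0,1\}^N\to\{0,1\}^{N^2}$ in which each output bit depends on a constant number $k$ of input bits, and against which polynomial size circuits have negligible advantage. Local generators of polynomial stretch are a standard cryptographic assumption; see [13, 15].

**Theorem 4:** Under this assumption, unit clauses cannot be learned in time polynomial in $d,q,n,h$, even with arbitrary circuits as hypotheses,

a) over any fixed finite signature as in Section 3, or

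b) in the range $d\le q^{1+\varepsilon}$, for any fixed $0<\varepsilon\le1$.

**Proof:** We combine the tree construction of [14], the use of computation traces in [3], and the encoding of seed positions in [9]. The set of negative objects will be simple enough that we can also simulate the inclusion oracle.

Fix a constant $\ell$. Given a seed $s_0$ and an index $(i_1,\dots,i_\ell,j)\in[N]^{\ell+1}$, let $s_t$ be the $i_t$-th block of $N$ bits of $G(s_{t-1})$. The table entry at this index is bit $j$ of $s_\ell$. By the hybrid argument of [14], the whole table is pseudorandom.

The *trace* of an index consists of $i_1,\dots,i_\ell$ and a labelled $k$-ary tree of depth $\ell$. A node at height $t$ names a bit position of $s_t$, and the root names $j$. An inner node also names the Boolean function that computes its bit, and its children name the inputs of that function. The trace does not depend on the seed. Encode each component by a group of bits containing a single 1. This takes $O_\ell(N)$ bits.

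A DNF with $O_\ell(N^2)$ terms accepts exactly the strings that are not traces. Its terms detect a group with no 1, a group with two 1s, or a node whose function or children disagree with its bit position and $i_t$.

For each assignment of functions to the inner nodes and bits to the leaves that yields 1 at the root, add one more term. It requires the assigned functions. At each leaf it also requires a 0 at every position whose seed bit differs from the assigned bit. There are $O_\ell(1)$ such terms. The resulting DNF rejects exactly the traces whose table entry is 0.

Choose a constant $c$ and another symbol $e$. Represent a term by an atom with one argument for each bit: $c$ for 0, $e$ with new variables as arguments for 1, and a new variable for an unconstrained bit. For each argument and each symbol other than $c,e$, add a clause requiring only that head at that argument. In total $d=O_\ell(N^2+Nq)$. Let $D$ be uniform on the traces, with 1 written as $e(c,\dots,c)$.

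An atom with the right predicate is unsound exactly when it unifies with the atom of a trace whose table entry is 0. So both routines can be simulated in polynomial time from the table, without the seed.

For a), $q$ is fixed. For b), take $q=\lceil N^{2/\varepsilon}\rceil$ constants, so that $d\le q^{1+\varepsilon}$ for large $N$. In either case a polynomial learner with $h=10$ runs for at most $N^{b}$ steps when $N$ is large, where $b$ does not depend on $\ell$. Take $\ell\ge b$.

Given a table, simulate the learner for $N^b$ steps, and accept if its hypothesis agrees with at least $9/10$ of the entries. A pseudorandom table is accepted with probability at least $9/10$. By a union bound over all hypotheses, a random table is accepted with probability at most $2^{O(N^b)}e^{-\Omega(N^{\ell+1})}=o(1)$. This contradicts the assumption. q.e.d.

## 5. Further work

Under the assumption of Section 4, the limit of polynomial learnability lies between order $q\log q/\log\log q$ and $q^{1+o(1)}$ clauses. We have not located it more precisely. Our bound comes from the $m^{O(m)}$ types in the last step of the proof of Theorem 3.

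We have made no attempt to optimise $g$. For DNF the bounds of [1, 6] are much better than Theorem 3 a), and several other methods reach the bound of [6]; see for example [8]. It is natural to ask whether $g=2^{O(d/q)}$ is possible for general unit clauses.

Finally, our algorithms use the inclusion oracle on atoms with variables, and they identify the concept only approximately. We do not know whether the same ranges can be reached with membership questions alone, or with exact identification.

## References

[1] Alman, J., Nadimpalli, S., Patel, S. and Servedio, R. A.: "Faster exact learning of k-term DNFs with membership and equivalence queries". arXiv:2507.20336, 2025.

[2] Amoth, T. R., Cull, P. and Tadepalli, P.: "Exact learning of tree patterns from queries and counterexamples". In Proceedings of COLT, 1998.

[3] Angluin, D. and Kharitonov, M.: "When won't membership queries help?" Journal of Computer and System Sciences, Vol. 50, 1995, pp. 336-355.

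[4] Arimura, H., Ishizaka, H. and Shinohara, T.: "Learning unions of tree patterns using queries". Theoretical Computer Science, Vol. 185, 1997, pp. 47-62.

[5] Arimura, H., Shinohara, T. and Otsuki, S.: "A polynomial time algorithm for finding finite unions of tree pattern languages". In Nonmonotonic and Inductive Logic (LNAI 659, Springer), 1993.

[6] Blum, A. and Rudich, S.: "Fast learning of k-term DNF formulas with queries". Journal of Computer and System Sciences, Vol. 51, 1995, pp. 367-373.

[7] Blumer, A., Ehrenfeucht, A., Haussler, D. and Warmuth, M. K.: "Occam's razor". Information Processing Letters, Vol. 24, 1987, pp. 377-380.

[8] Bshouty, N. H.: "Exact learning Boolean functions via the monotone theory". Information and Computation, Vol. 123, 1995, pp. 146-153.

[9] Daniely, A. and Vardi, G.: "From local pseudorandom generators to hardness of learning". In Proceedings of COLT, 2021.

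[10] Fox, J. and Sudakov, B.: "Dependent random choice". Random Structures and Algorithms, Vol. 38, 2011, pp. 68-99.

[11] Frandsen, G.: "Learnability". DAIMI PB-199, Aarhus University, 1985.

[12] Goldman, S. A. and Kwek, S. S.: "On learning unions of pattern languages and tree patterns". In Proceedings of ALT, 1999.

[13] Goldreich, O.: "Candidate one-way functions based on expander graphs". ECCC Report TR00-090, 2000.

[14] Goldreich, O., Goldwasser, S. and Micali, S.: "How to construct random functions". Journal of the ACM, Vol. 33, 1986, pp. 792-807.

[15] Ishai, Y., Kushilevitz, E., Ostrovsky, R. and Sahai, A.: "Cryptography with constant computational overhead". In Proceedings of STOC, 2008, pp. 433-442.

[16] Lassez, J.-L. and Marriott, K.: "Explicit representation of terms defined by counter examples". Journal of Automated Reasoning, Vol. 3, 1987, pp. 301-317.

[17] Plotkin, G. D.: "A note on inductive generalization". In Machine Intelligence 5, 1970, pp. 153-163.

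[18] Reynolds, J. C.: "Transformational systems and the algebraic structure of atomic formulas". In Machine Intelligence 5, 1970, pp. 135-151.

[19] Valiant, L. G.: "A theory of the learnable". Communications of the ACM, Vol. 27, 1984, pp. 1134-1142.
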